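\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Detection Boundary for Treatment Effect Heterogeneity in Linear Models with Bounded Outcomes and Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small a variance of the Conditional Average Treatment Effect (CATE) can be detected when the covariate distribution is unrestricted. Outcomes lie in $[0,1]$, and both outcome regressions are linear in $p$ covariates, where $p\to\infty$ and $p\le n$. The propensity score is unknown and arbitrary apart from a fixed, known overlap bound $\xi$. We prove that the minimax detection boundary, including its constant, is
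\[
\frac{p/n}{1-(1-p/n)\,r^2},\qquad r=\frac{1-2\xi}{2-2\xi}.
\]
A fixed factor below it, no test asymptotically beats guessing in the worst case. A fixed factor above it, both error probabilities can be driven to zero. Observed confounding therefore costs less than a factor $4/3$ relative to a balanced experiment, however small $\xi$ is. The optimal test never estimates the propensity score and allows each arm to have fewer units than coefficients. The lower bound also limits the test of Yu (2026). In this model, a uniformly Gaussian Wald statistic with a root-$n$ standard error requires $p=o(\sqrt n)$, which is exactly when the outcome regressions can be learned at the rate $o(n^{-1/4})$ that Yu assumes.
\end{abstract}

\section{Introduction}

Whether a treatment acts differently on observably different people can be reduced to a question about one number, the variance $\theta=\Var(\tau(X))$ of the Conditional Average Treatment Effect (CATE). \citet{yu} proposes a test of $\theta=0$ that evaluates two squared losses on disjoint halves of each cross-fitting fold. The resulting Wald statistic is asymptotically normal under the null and the alternative, with a standard error of exact order $n^{-1/2}$. No condition is placed on the distribution of the covariates, but the outcome regressions, the CATE and the propensity score must all be learned at the rate $o_P(n^{-1/4})$. This leaves two questions. How far below $n^{-1/2}$ can heterogeneity be detected with the same freedom in the covariates? And does a test really need the regressions to be learnable?

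We answer both in a model where the cost of learning is known. Outcomes lie in $[0,1]$, the two outcome regressions are linear in $p\le n$ covariates with $p\to\infty$, and the propensity score is any function with values in a fixed, known interval $[\xi,1-\xi]$. The best worst-case squared error for the regressions is then of order $p/n$. Our main result is that homogeneity can be tested exactly down to $\vartheta(p/n)$, where
\begin{equation}\label{eq:boundary}
\vartheta(t)=\frac{t}{1-(1-t)r^2},\qquad r=\frac{1-2\xi}{2-2\xi}.
\end{equation}
The boundary is $p/n$ in a balanced experiment and is below $4p/(3n)$ for every $\xi>0$. By comparison, the usual guarantee for fitting the arms separately is of order $p/(\xi n)$, with an unspecified constant.

Two phenomena determine the boundary. First, a subpopulation of mass almost $p/n$ can conceal a binary variable in a linear combination of its covariates. The concealed variable may be an effect modifier or a confounder, and the data cannot tell which. The function $\vartheta$ is the largest CATE variance that this ambiguity permits.

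Second, nothing more can be concealed. This is the harder half of the result. Ordinary estimation error is itself of order $p/n$, so its contribution to the test statistic must be removed almost entirely. The propensity score cannot be used for this, because it cannot be learned. We instead whiten the covariates with the pooled sample, run a clipped stochastic gradient recursion in each arm, and average its iterates with weights of both signs. The weights remove the bias and inflate the noise, and the noise cancels in the covariance of two independently trained copies.

These results delimit the possible improvements of \citet{yu} in this model. If $p=o(\sqrt n)$, the detection scale can be lowered from $n^{-1/2}$ to $\vartheta(p/n)$ and no further. If $p/\sqrt n\to\infty$, no test reaches the scale $n^{-1/2}$. A uniformly Gaussian Wald statistic with a root-$n$ standard error is impossible unless $p=o(\sqrt n)$, even in a balanced experiment.

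The closest earlier work concerns explained variance in a single regression. For independent Gaussian covariates, dense signals can be detected at order $\sqrt p/n$ \citep{itv}, and an unknown covariance makes the problem harder \citep{vg}. \citet[Theorem 3]{kv} show that, with unrestricted covariance, $cp$ observations cannot separate pure signal from pure noise, for some constant $c$. \citet{halfspace} prove a tight bound of order $p/\varepsilon$ for distribution-free testing of halfspaces at distance $\varepsilon$. The order $p/n$ of our lower bound is to be expected from these results, and hiding a confounder in the fine structure of a covariate is an idea of \citet{sp}. Our contribution is the exact constant under confounding and a test that attains it for every covariate distribution.

A second body of work gives positive results under conditions on the design. Leave-out methods \citep{kss,as} extend coefficient tests like that of \citet{chim} to many regressors. They require leverages bounded away from one in the regression being tested, which here means within each arm. \citet{cw} and \citet{clm} treat observational studies with $p$ proportional to $n$, for Gaussian or similarly regular covariates. \citet[Theorem 1]{kv} remove bias by polynomial approximation when the covariates are linear images of independent coordinates and the covariance and coefficients are bounded. Our signed weights are a relative of their method and of the extrapolation of \citet{gt}. We also borrow independent nuisance fits from \citet{nr}, the recursion from \citet{kkks}, a two-sided martingale argument from \citet{acsz}, and the energy-increment argument used in regularity lemmas \citep{fk}.

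Section~\ref{sec:framework} sets up the model and derives $\vartheta$. Section~\ref{sec:test} gives the lower bound, the test and the main theorem. Section~\ref{sec:rootn} draws the consequences for root-$n$ inference, and Section~\ref{sec:conclusion} discusses the scope of the results. The proofs are in the two appendices.

\section{Framework and Identification}\label{sec:framework}

\subsection{Setup}

The data are $n$ independent copies of $(Y,D,X)$, with treatment $D\in\{0,1\}$ and covariates $X\in\mathbb R^p$. The coordinates of $X$ may include a constant and any fixed transformations of raw covariates. Write $e(x)=P(D=1\mid X=x)$, $\mu_d(x)=\E[Y\mid D=d,X=x]$ and $\tau=\mu_1-\mu_0$. Under unconfoundedness, $\tau$ is the CATE.

\begin{assumption}[Overlap]\label{ass:overlap}
For a fixed, known $\xi\in(0,1/2]$, $\xi\le e(X)\le1-\xi$ almost surely.
\end{assumption}

\begin{assumption}[Bounded Linear Outcomes]\label{ass:linear}
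$Y\in[0,1]$, and there are $\beta_0,\beta_1\in\mathbb R^p$ such that $\mu_d(X)=X'\beta_d$ almost surely for $d=0,1$.
\end{assumption}

Let $\mathcal P$ be the set of all distributions that satisfy both assumptions. It imposes no moment, eigenvalue or sparsity condition. The case $\xi=1/2$ is the balanced experiment. Throughout,
\[
p=p_n\to\infty,\qquad p\le n,\qquad \kappa=p/n,\qquad \rho=1-2\xi,
\]
so that $r=\rho/(1+\rho)<1/2$. All order symbols are uniform over $\mathcal P$. Their constants may depend on $\xi$ and on fixed tuning parameters.

\subsection{The Target Parameter and Hypotheses}

Let $\theta(P)=\Var_P(\tau(X))\in[0,1]$. We test $H_0:\theta=0$ against $H_1:\theta\ge t$. The risk of a possibly randomized test $\varphi$ is
\[
\mathcal R_n(\varphi,t)=\sup_{P\in\mathcal P:\ \theta(P)=0}\E_P[\varphi]+\sup_{P\in\mathcal P:\ \theta(P)\ge t}\E_P[1-\varphi],
\]
where a supremum over the empty set is zero. The minimax risk is $\mathcal R_n(t)=\inf_\varphi\mathcal R_n(\varphi,t)$. Guessing has risk one.

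On $[0,1]$ the function $\vartheta$ in \eqref{eq:boundary} is increasing, $\vartheta(t)/t$ is nonincreasing, and $t\le\vartheta(t)\le4t/3$.

\subsection{Identification with an Uncovered Subpopulation}

Suppose that $\tau$ can be examined on a set $R$ of covariate values, while outside $R$ only the joint distribution of $(D,Y)$ is available. The useful feature of that distribution is the mean of $C=(2D-1)(2Y-1)$. With $\tilde e=2e-1$ and $\tilde\mu=\mu_0+\mu_1-1$, direct calculation gives
\begin{equation}\label{eq:moments}
\E[2D-1\mid X]=\tilde e,\qquad \E[2Y-1\mid X]=\tilde\mu+\tilde e\tau,\qquad \E[C\mid X]=\tau+\tilde e\tilde\mu .
\end{equation}
The bounds on $e$, $\mu_0$ and $\mu_1$ are equivalent to $|\tilde e|\le\rho$ and $|\tilde\mu|\le1-|\tau|$. Define
\[
\pi=P(X\notin R),\quad \gamma=\E[C\one\{X\notin R\}],\quad c=\E[\tau\mid X\in R],\quad v=\Var(\tau\mid X\in R),
\]
and
\begin{equation}\label{eq:Q}
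Q=v+4\big(|\gamma-\pi c|-\rho\pi(1-|c|)\big)_+ .
\end{equation}
The first term is the heterogeneity inside $R$. The second is positive when confounding cannot reconcile the data outside $R$ with the constant effect $c$.

\begin{proposition}[Concealed Heterogeneity]\label{prp:ident}
Let $P\in\mathcal P$ and let $R$ be measurable with $\pi<1$. If $\theta=0$, then $Q=0$. In all cases, $\theta\le Q+\vartheta(\pi)$.
\end{proposition}

Proof. See Appendix~\ref{app:proofs}.

\section{The Detection Boundary}\label{sec:test}

We show that the testing problem behaves as though a subpopulation of mass $p/n$ were uncovered in this sense.

\subsection{Concealment and the Lower Bound}

Let $L$ be Bernoulli with mean $\pi$, let $W\sim\mathcal N(0,I_{p-3})$, and let $\sigma$ be a random sign, all independent. For $h\in\mathbb R^{p-3}$, set
\begin{equation}\label{eq:hidden}
X=\big(1,\ L,\ LW',\ L(h'W+\sigma/p)\big)'.
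\end{equation}
Every function of $(L,L\sigma)$ is linear in $X$. If $h$ is unknown and the number of sampled units with $L=1$ is a fixed fraction below $p$, however, then $h'W$ masks $\sigma$. We make $\sigma$ a confounder under the null and an effect modifier under the alternative.

\begin{proposition}[Indistinguishable Mixtures]\label{prp:lower}
Fix $\eta\in(0,1)$ and let $p\ge16/\eta$. There are two priors on $\mathcal P$, supported on $\theta=0$ and on $\theta=\vartheta((1-\eta)\kappa)$ respectively, whose mixture distributions $\mathbb M_0$ and $\mathbb M_1$ for the sample satisfy
\[
\TV(\mathbb M_0,\mathbb M_1)\le\frac{10}{\eta^2p}.
\]
Under both priors, $Y$ is binary, and $e(X)$ and its logit are linear in $X$.
\end{proposition}

Proof. See Appendix~\ref{app:proofs}.

\subsection{Bias Removal without a Propensity Score}\label{sec:learner}

To match the lower bound we need a set $R$ with $\pi$ at most slightly above $p/n$, and an estimate of $v$ whose error is a small fraction of $v+p/n$. Fix $a\in(0,1/100]$ and let $m=\lfloor an\rfloor$. Split the data into an anchor sample of size $n_0=n-4m$ and four batches of size $m$. Let $G=\sum_{i\le n_0}X_iX_i'$ be the anchor Gram matrix, pooled over both arms, and let $G^+$ be its pseudoinverse. Define
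\begin{equation}\label{eq:R}
R=\{x:\ a\,xx'\preceq G\},\qquad Z=Z(x)=\sqrt a\,\one_R(x)\,(G^+)^{1/2}x .
\end{equation}
A point is in $R$ exactly when it lies in the range of $G$ and $x'G^+x\le1/a$. Hence $\|Z\|\le1$.

We describe the learner for the treated arm and write $\mu=\mu_1$. For the control arm, replace $(D,e,\beta_1)$ by $(1-D,1-e,\beta_0)$ everywhere. On $R$ we have $\mu=Z'b$ with $b=a^{-1/2}G^{1/2}\beta_1$. The units of a batch are numbered $0,\dots,m-1$.

\paragraph{Pilot.} Let $\check\beta$ minimize $\sum_{i\le n_0}D_i(Y_i-X_i'\beta)^2$ subject to $0\le X_i'\beta\le1$ for all anchor units of both arms. Starting at $\check b_0=a^{-1/2}G^{1/2}\check\beta$, run $\check b_{i+1}=\check b_i+D_iZ_i(Y_i-Z_i'\check b_i)$ on the first batch. The pilot is $\tilde b=m^{-1}\sum_{i<m}\check b_i$.

\paragraph{Signed averaging.} The tuning parameters are an integer $N$ and a polynomial $q$ with $\int_{1/2}^1q=1$. Let $w_i$ be proportional to $q(i/m)$ for $m/2\le i<m$ and zero otherwise, with $\sum_iw_i=1$. Put
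\begin{equation}\label{eq:scales}
\lambda_j=p^{-8^{\,j-N-1}},\qquad j=0,\dots,N,
\end{equation}
so that $\lambda_{j+1}=\lambda_j^8$. Draw $j$ uniformly from $\{0,\dots,N-1\}$, set $M=\lambda_j^3\sqrt p$, and let $[\cdot]_M$ denote clipping to $[-M,M]$. On a new batch, compute
\begin{equation}\label{eq:learner}
b_0=\tilde b,\qquad b_{i+1}=b_i+D_iZ_i\big(Y_i-[Z_i'b_i]_M\big),\qquad \hat\mu(x)=\sum_{i<m}w_i\,[Z(x)'b_i]_M .
\end{equation}

One batch moves the recursion only a short way toward $b$, and the signed weights extrapolate its path. Clipping protects the extrapolation from rare covariate values with very large predictions. Since we do not know at which scale these occur, the clipping level is random.

To state the guarantee, condition on the anchor sample and the first batch, and define
\[
\nu(dx)=m\,e(x)\one_R(x)P_X(dx),\qquad S=\int ZZ'\,d\nu,\qquad \Delta=\tilde b-b .
\]
Write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L_2(\nu)$. Lemmas~\ref{lem:cover} and~\ref{lem:pilot} show that the event
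\begin{equation}\label{eq:good}
\tr S\le Bp,\qquad \Delta'(I+S)\Delta\le Bp
\end{equation}
has probability arbitrarily close to one when the constant $B$ is large.

\begin{proposition}[Signed Averaging]\label{prp:learner}
For all $B,\epsilon>0$ there are $q$ and $N$, depending only on $(B,\epsilon)$, for which the following holds conditionally, uniformly on the event \eqref{eq:good}. The learner satisfies $\sup_x|\hat\mu(x)|=o(\sqrt p)$, and $\hat\mu-\mu=U+V$ on $R$ for random functions $U$ and $V$ with
\[
P\big(\|V\|_\nu^2>\epsilon p\big)\le\epsilon+o(1),\qquad \E\|U\|_\nu^2=O(p),\qquad \sup_{\|\phi\|_\nu\le1}\E\langle\phi,U\rangle_\nu^2=o(p).
\]
\end{proposition}

Proof. See Appendix~\ref{app:learner}.

The component $U$ may be large, but it is negligible in each fixed direction. Two independent copies of it are therefore nearly orthogonal.

\subsection{The Covered-Set Algorithm}

Algorithm~\ref{alg:test} combines these steps to estimate $Q$.

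\begin{algorithm}
\caption{Covered-Set Test of Homogeneity}\label{alg:test}
\begin{algorithmic}[1]
\Require Data, overlap bound $\xi$, margin $\eta\in(0,1)$, tuning parameters $(q,N)$.
\Statex \textbf{1. Partitioning and Coverage}
\State If $\kappa>1/(1+\eta)$, stop without rejecting.
\State Set $a=\eta/100$, split the data, and compute $R$ and $Z$ by \eqref{eq:R}.
\Statex \textbf{2. Two Independent Fits}
\State Compute the pilot for each arm from the anchor sample and batch 1.
\For{$k=1,2$}
\State Run \eqref{eq:learner} for each arm on batch $k+1$, with new draws of $j$.
\State Let $\hat\tau_k$ be the treated fit minus the control fit.
\EndFor
\Statex \textbf{3. Evaluation on Batch 4}
\State If fewer than two units have $X_i\in R$, stop without rejecting.
\State Among the units with $X_i\in R$, let $\hat c$ be the mean of $\hat\tau_1(X_i)$ and let $\hat v$ be the unbiased sample covariance of $\hat\tau_1(X_i)$ and $\hat\tau_2(X_i)$.
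\State Let $\hat\pi$ and $\hat\gamma$ be the batch means of $\one\{X_i\notin R\}$ and $C_i\one\{X_i\notin R\}$.
\State Substitute $(\hat v,\hat c,\hat\pi,\hat\gamma)$ in \eqref{eq:Q} to obtain $\hat Q$. \textbf{Reject} if $\hat Q>\eta\kappa/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharp Detection Boundary]\label{thm:main}
Consider the model of Assumptions~\ref{ass:overlap} and~\ref{ass:linear}, with $p\to\infty$ and $p\le n$. For every fixed $\eta\in(0,1)$,
\[
\mathcal R_n\big((1-\eta)\,\vartheta(p/n)\big)\to1\qquad\text{and}\qquad \mathcal R_n\big((1+\eta)\,\vartheta(p/n)\big)\to0 .
\]
Moreover, for every $\alpha>0$ there are $q$ and $N$, depending only on $(\xi,\eta,\alpha)$, such that the test $\varphi$ of Algorithm~\ref{alg:test} satisfies $\limsup_n\mathcal R_n\big(\varphi,(1+\eta)\vartheta(p/n)\big)\le\alpha$.
\end{theorem}

Proof. See Appendix~\ref{app:proofs}.

By the last sentence of Proposition~\ref{prp:lower}, the boundary is the same if the propensity score is known to follow a logistic or linear model in $X$. Correctly specifying such a model does not even improve the constant.

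\section{Consequences for Root-$n$ Inference}\label{sec:rootn}

For every covariate distribution, a linear regression with bounded outcomes can be learned with expected squared error $O(p/n)$ \citep{fw,mvz}. This order is already unavoidable for $p$ equally likely strata. The rate $o_P(n^{-1/4})$ that Assumption 4 of \citet{yu} demands of the outcome regressions is therefore attainable uniformly over $\mathcal P$ exactly when $p=o(\sqrt n)$. Yu's Theorem 1 concerns a fixed distribution. The next result shows that, for any procedure, a uniform version of its conclusion needs the same restriction on $p$.

\begin{corollary}[Necessity of the Fourth-Root Rate]\label{cor:wald}
In the setting of Theorem~\ref{thm:main}, let $\hat\theta$ and $\widehat{SE}>0$ be any statistics, possibly randomized, such that
\[
\sup_{P\in\mathcal P}\ \sup_z\Big|P\Big(\frac{\hat\theta-\theta(P)}{\widehat{SE}}\le z\Big)-\Phi(z)\Big|\to0 .
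\]
Then $\widehat{SE}/(p/n)\to\infty$ in probability along some sequence of balanced experiments in $\mathcal P$ with $\theta=0$. In particular, if $\widehat{SE}=O_P(n^{-1/2})$ uniformly, then $p=o(\sqrt n)$.
\end{corollary}

Proof. See Appendix~\ref{app:proofs}.

The distributions used in that proof satisfy Assumptions 1--3 of \citet{yu} with constants that do not depend on $n$. In the balanced experiment we can also find the exact error of the best estimator.

\begin{corollary}[Estimation in Balanced Experiments]\label{cor:est}
In the setting of Theorem~\ref{thm:main} with $\xi=1/2$,
\[
(1-o(1))\,\frac{p}{2n}\ \le\ \inf_{\hat\theta}\sup_{P\in\mathcal P}\E_P|\hat\theta-\theta(P)|\ \le\ \frac{p}{2n}+\frac5{\sqrt n}.
\]
The minimax error is thus asymptotic to $p/(2n)$ when $p/\sqrt n\to\infty$.
\end{corollary}

Proof. See Appendix~\ref{app:proofs}.

\section{Conclusion}\label{sec:conclusion}

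With outcomes in $[0,1]$, linear outcome regressions, a known overlap bound and unrestricted covariates of growing dimension $p\le n$, homogeneity is testable exactly down to $\vartheta(p/n)$. In the worst case, detecting heterogeneity is as hard in order as learning it, and observed confounding adds less than one third to the boundary.

The lower bounds carry over to every model that contains $\mathcal P$. They use dense coefficients and nearly collinear covariates, so they do not rule out faster rates under sparsity or eigenvalue conditions. The upper bound relies on linearity. Its tuning parameters come from an existence argument and may be very large, so Algorithm~\ref{alg:test} shows what is attainable in the limit and is not a recommendation for moderate samples.

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et al.(2023)]{acsz} Aden-Ali, I., Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy (2023): ``Optimal PAC Bounds without Uniform Convergence,'' \emph{IEEE Symposium on Foundations of Computer Science}.
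\bibitem[Anatolyev and S{\o}lvsten(2023)]{as} Anatolyev, S., and M. S{\o}lvsten (2023): ``Testing Many Restrictions under Heteroskedasticity,'' \emph{Journal of Econometrics}, 236.
\bibitem[Burkholder(1973)]{burk} Burkholder, D. L. (1973): ``Distribution Function Inequalities for Martingales,'' \emph{Annals of Probability}, 1.
\bibitem[Celentano and Wainwright(2023)]{cw} Celentano, M., and M. J. Wainwright (2023): ``Challenges of the Inconsistency Regime: Novel Debiasing Methods for Missing Data Models,'' arXiv:2309.01362.
\bibitem[Chen et al.(2026)]{halfspace} Chen, X., R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio (2026): ``Distribution-Free Halfspace Testing with Samples,'' arXiv:2608.11346.
\bibitem[Chen, Liu, and Mukherjee(2024)]{clm} Chen, X., L. Liu, and R. Mukherjee (2024): ``Method-of-Moments Inference for GLMs and Doubly Robust Functionals under Proportional Asymptotics,'' arXiv:2408.06103.
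\bibitem[Crump et al.(2008)]{chim} Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2008): ``Nonparametric Tests for Treatment Effect Heterogeneity,'' \emph{Review of Economics and Statistics}, 90.
\bibitem[Forster and Warmuth(2002)]{fw} Forster, J., and M. K. Warmuth (2002): ``Relative Expected Instantaneous Loss Bounds,'' \emph{Journal of Computer and System Sciences}, 64.
\bibitem[Frieze and Kannan(1999)]{fk} Frieze, A., and R. Kannan (1999): ``Quick Approximation to Matrices and Applications,'' \emph{Combinatorica}, 19.
\bibitem[Good and Toulmin(1956)]{gt} Good, I. J., and G. H. Toulmin (1956): ``The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased,'' \emph{Biometrika}, 43.
\bibitem[Ingster et al.(2010)]{itv} Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010): ``Detection Boundary in Sparse Regression,'' \emph{Electronic Journal of Statistics}, 4.
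\bibitem[Kakade et al.(2011)]{kkks} Kakade, S. M., A. T. Kalai, V. Kanade, and O. Shamir (2011): ``Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression,'' \emph{Advances in Neural Information Processing Systems}, 24.
\bibitem[Kline et al.(2020)]{kss} Kline, P., R. Saggio, and M. S{\o}lvsten (2020): ``Leave-Out Estimation of Variance Components,'' \emph{Econometrica}, 88.
\bibitem[Kong and Valiant(2018)]{kv} Kong, W., and G. Valiant (2018): ``Estimating Learnability in the Sublinear Data Regime,'' arXiv:1805.01626.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M., and M. Talagrand (1991): \emph{Probability in Banach Spaces}, Springer.
\bibitem[Mourtada et al.(2021)]{mvz} Mourtada, J., T. Va\v{s}kevi\v{c}ius, and N. Zhivotovskiy (2021): ``Distribution-Free Robust Linear Regression,'' arXiv:2102.12919.
\bibitem[Newey and Robins(2018)]{nr} Newey, W. K., and J. M. Robins (2018): ``Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation,'' arXiv:1801.09138.
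\bibitem[Shah and Peters(2020)]{sp} Shah, R. D., and J. Peters (2020): ``The Hardness of Conditional Independence Testing and the Generalised Covariance Measure,'' \emph{Annals of Statistics}, 48.
\bibitem[Verzelen and Gassiat(2018)]{vg} Verzelen, N., and E. Gassiat (2018): ``Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios,'' \emph{Bernoulli}, 24.
\bibitem[Yu(2026)]{yu} Yu, F. (2026): ``A Variance-Based Test for Heterogeneous Treatment Effects,'' arXiv:2607.17451.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{\thesection\arabic{lemma}}

\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prp:ident}}

\begin{proof}
By \eqref{eq:moments}, $|\E[C\mid X]-\tau|\le\rho(1-|\tau|)$. If $\theta=0$, then $\tau=c$ almost surely, and integrating this inequality over $R^c$ gives $Q=0$.

For the second claim we may assume $\pi>0$. Let $y$ be the positive part in \eqref{eq:Q}, and put
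\[
\bar\tau=\E[\tau\mid X\notin R],\qquad t=|\bar\tau|,\qquad s=1-\E[\,|\tau|\mid X\notin R],\qquad \delta=|\bar\tau-c|.
\]
Then $s\ge0$, $t+s\le1$ and $\delta\le2$. We have $|\gamma/\pi-\bar\tau|\le\rho s$ and $|\gamma/\pi-c|\le\rho(1-|c|)+y/\pi$. Adding these and using $|c|\ge\delta-t$ gives $\delta\le r(1+t+s)+y/\pi$. Since $\delta\le2$, it follows that $\delta^2\le r^2(1+t+s)^2+4y/\pi$.

Let $k=(1-\pi)r^2\le1/4$. The law of total variance and $\tau^2\le|\tau|$ give
\begin{align*}
\theta&=(1-\pi)v+\pi\Var(\tau\mid X\notin R)+\pi(1-\pi)\delta^2\\
&\le v+4y+\pi\big[1-s-t^2+k(1+t+s)^2\big].
\end{align*}
On $t+s\le1$ the bracket is nonincreasing in $s$, because its derivative is at most $-1+4k$. At $s=0$ it is maximized by $t=k/(1-k)$, with value $1/(1-k)$. Finally, $\pi/(1-k)=\vartheta(\pi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:lower}}

\begin{proof}
Set
\[
\pi=(1-\eta)\kappa,\qquad k=(1-\pi)r^2,\qquad t=\frac{k}{1-k},\qquad c=\frac{r-k}{1-k}\in[0,1/2].
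\]
Then $c+t=r(1+t)$ and $1-c=(1-r)(1+t)$. Since $\rho(1-r)=r$, we obtain
\begin{equation}\label{eq:match}
c-\rho(1-c)=-t.
\end{equation}
Both priors draw $h\sim\mathcal N(0,I_{p-3})$ and use the covariates \eqref{eq:hidden} with a binary outcome. When $L=0$, both take $e=1/2$, $\mu_0=1/4$ and $\mu_1=1/4+c$. When $L=1$, they take
\begin{align*}
\text{null:}\quad&\E\sigma=0,&&(\tilde e,\tilde\mu,\tau)=\big(\rho\sigma,\ -(1-c)\sigma,\ c\big),\\
\text{alternative:}\quad&\E\sigma=-t,&&(\tilde e,\tilde\mu,\tau)=(0,\ 0,\ \sigma).
\end{align*}
These values satisfy $|\tilde e|\le\rho$ and $|\tilde\mu|\le1-|\tau|$. For fixed $h$, the variables $1$, $L$ and $L\sigma$ are linear in $X$, and they span all functions of $(L,L\sigma)$. Hence $\mu_0$, $\mu_1$, $e$ and the logit of $e$ are linear in $X$. The null has $\tau\equiv c$. The alternative has
\[
\theta=\pi(1-t^2)+\pi(1-\pi)(c+t)^2=\pi\big[1-t^2+k(1+t)^2\big]=\vartheta(\pi).
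\]

By \eqref{eq:moments} and \eqref{eq:match}, the means of $2D-1$, $2Y-1$ and $C$ given $L=1$ are $(0,0,-t)$ under both hypotheses. They determine the distribution of the binary pair $(D,Y)$. If the term $\sigma/p$ is deleted from \eqref{eq:hidden}, the two mixtures therefore become the same distribution $\mathbb M$.

It remains to compare each mixture with $\mathbb M$. Let $n_1=\sum_iL_i$. Chebyshev's inequality gives $P(n_1>(1-\eta/2)p)\le4/(\eta^2p)$. Outside this event, condition on all the variables $(L_i,W_i,\sigma_i,D_i,Y_i)$, which are independent of $h$. Let $\mathbf W$ and $\boldsymbol\sigma$ collect the $W_i'$ and $\sigma_i$ of the units with $L_i=1$. The last covariates of these units have distribution $\mathcal N(\boldsymbol\sigma/p,\mathbf W\mathbf W')$ before the deletion and $\mathcal N(0,\mathbf W\mathbf W')$ after it. By Pinsker's inequality, their total variation distance is at most $(2p)^{-1}(\boldsymbol\sigma'(\mathbf W\mathbf W')^{-1}\boldsymbol\sigma)^{1/2}$. The mean of the inverse Wishart distribution gives
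\[
\E\big[\boldsymbol\sigma'(\mathbf W\mathbf W')^{-1}\boldsymbol\sigma\mid n_1,\boldsymbol\sigma\big]=\frac{n_1}{p-4-n_1}\le\frac4\eta .
\]
Each mixture is thus within $4/(\eta^2p)+1/(p\sqrt\eta)\le5/(\eta^2p)$ of $\mathbb M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cover}
For the set $R$ in \eqref{eq:R}, $\pi\le(1+7a)\kappa$ with probability tending to one. Also, $\tr S=O_P(p)$.
\end{lemma}

\begin{proof}
Let $G_l=\sum_{i\le l}X_iX_i'$ and $H_{i,l}=X_i'G_l^+X_i$, so that $\sum_{i\le l}H_{i,l}\le p$. If $X_l$ is in the range of $G_{l-1}$, the Sherman--Morrison formula gives $H_{l,l}=\ell/(1+\ell)$ with $\ell=X_l'G_{l-1}^+X_l$. Otherwise $H_{l,l}=1$. Hence
\[
J_l:=\one\{aX_lX_l'\not\preceq G_{l-1}\}=\one\{H_{l,l}>1/(1+a)\}.
\]

For $l\le n_0$ we have $G_{l-1}\preceq G$, so $\E[J_l\mid X_1,\dots,X_{l-1}]\ge\pi$. In the other direction, let $\mathcal E_l$ be generated by the unordered collection $\{X_1,\dots,X_l\}$ and by $X_{l+1},\dots,X_{n_0}$. These $\sigma$-fields increase as $l$ decreases, and $J_l$ is $\mathcal E_{l-1}$-measurable. At most $(1+a)p$ of the $H_{i,l}$ exceed $1/(1+a)$, so exchangeability gives $\E[J_l\mid\mathcal E_l]\le(1+a)p/l$.

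Sum over $n_0-m<l\le n_0$. The sum of the $J_l$ differs from each of the two sums of conditional means by a martingale with variance at most $\sum_l\E J_l\le p$. Therefore
\[
\pi\le\frac{(1+a)p}{n_0-m}+O_P(\sqrt p/m)\le\Big(\frac{1+a}{1-5a}+o_P(1)\Big)\kappa ,
\]
and $(1+a)/(1-5a)<1+7a$.

For a new unit, numbered $l=n_0+1$, the same formula gives $\|Z\|^2\le(1+a)H_{l,l}$. Thus $\E\tr S\le m(1+a)p/(n_0+1)$.
\end{proof}

\begin{lemma}\label{lem:pilot}
The pilot satisfies $\Delta'(I+S)\Delta=O_P(p)$.
\end{lemma}

\begin{proof}
Write $\varepsilon_i=D_i(Y_i-\mu(X_i))$ and condition on the anchor covariates. Let $\mathcal K$ be the set of vectors $(X_i'(\beta-\beta_1))_{i\le n_0}$ with $\beta$ feasible. It is convex, contains zero, and lies in $[-1,1]^{n_0}$ and in a subspace of dimension at most $p$.

The vector $\check z\in\mathcal K$ given by $\check\beta$ satisfies $\sum D_i\check z_i^2\le2\sum\varepsilon_i\check z_i$, and so does $t\check z$ for $t\in[0,1]$. If $\|\check z\|\ge s$, then some $z\in\mathcal K$ with $\|z\|=s$ therefore satisfies
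\[
\xi s^2\le\sum_ie(X_i)z_i^2\le\sum_i(e(X_i)-D_i)z_i^2+2\sum_i\varepsilon_iz_i .
\]
Take suprema over $z\in\mathcal K$ with $\|z\|\le s$. By projection on the subspace, the last term has expected supremum at most $2s\sqrt p$. For the preceding term, use symmetrization and the contraction principle, which states that applying $2$-Lipschitz maps to the coordinates of a set at most doubles its Rademacher average \citep[Chapter 4]{lt}. The maps $z_i\mapsto D_iz_i^2$ give the bound $4s\sqrt p$. By Markov's inequality, $P(\|\check z\|\ge s)\le6\sqrt p/(\xi s)$. Hence $\|\check b_0-b\|^2=\|\check z\|^2/a=O_P(p)$.

Now condition on the anchor sample and put $\check\Delta_i=\check b_i-b$. Then $\check\Delta_{i+1}=(I-D_iZ_iZ_i')\check\Delta_i+Z_i\varepsilon_i$. Since $\|Z_i\|\le1$,
\[
\E\|\check\Delta_{i+1}\|^2\le\E\|\check\Delta_i\|^2-m^{-1}\E[\check\Delta_i'S\check\Delta_i]+m^{-1}\tr S .
\]
Summing and applying Jensen's inequality gives $\E[\Delta'(I+S)\Delta]\le2(\|\check\Delta_0\|^2+\tr S)$.
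\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first limit follows from Proposition~\ref{prp:lower}. Indeed, $\vartheta((1-\eta)\kappa)\ge(1-\eta)\vartheta(\kappa)$, so every test has risk at least $1-\TV(\mathbb M_0,\mathbb M_1)$.

The second limit follows from the last claim, because $\alpha$ is arbitrary. If $\kappa>1/(1+\eta)$, the alternative is empty and Algorithm~\ref{alg:test} has risk zero. Assume therefore that $\kappa\le1/(1+\eta)\le1-\eta/2$. By the two lemmas we can choose $B$ so that, with probability at least $1-\alpha/4-o(1)$, \eqref{eq:good} holds for both arms and
\[
\pi\le(1+7a)\kappa\le1-\eta/4 .
\]
Condition on such a realization of the anchor sample and the first batch. Take $(q,N)$ from Proposition~\ref{prp:learner}, with $\epsilon$ to be chosen below.

\emph{Step 1 (population covariance).} A subscript $R$ refers to the distribution of $X$ given $X\in R$. For either arm, its density with respect to $\nu$ is at most $4/(m\xi\eta)$. Proposition~\ref{prp:learner} thus gives $\hat\tau_k=\tau+U_k+V_k$ on $R$, where $(U_1,V_1)$ and $(U_2,V_2)$ are independent and
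\[
\E\|U_k\|_R^2=O(\kappa),\qquad \sup_{\|\phi\|_R\le1}\E\langle\phi,U_k\rangle_R^2=o(\kappa).
\]
Moreover, the event $\mathcal G=\{\max_k\|V_k\|_R^2\le C_0\epsilon\kappa\}$ has probability at least $1-4\epsilon-o(1)$, where $C_0$ depends only on $(\xi,\eta)$. The order statements below refer to quantities multiplied by $\one_{\mathcal G}$. Both $\Var_R(\hat\tau_k)$ and $\Var_R(\tau+V_k)$ are $O_P(v+\kappa)$. Decompose
\[
\Cov_R(\hat\tau_1,\hat\tau_2)=\Cov_R(\tau+V_1,\tau+V_2)+\Cov_R(U_1,\hat\tau_2)+\Cov_R(\tau+V_1,U_2).
\]
Each of the last two terms is the inner product of some $U_k$ with a centered function that is independent of it. Both are therefore $o_P(v+\kappa)$. By the Cauchy--Schwarz inequality, the first term is within $(\sqrt{C_0\epsilon}+C_0\epsilon)(v+\kappa)$ of $v$. Similarly, $|\E_R\hat\tau_1-c|\le\sqrt{C_0\epsilon}+o_P(1)$.

\emph{Step 2 (evaluation error).} With probability tending to one, the number $m_R$ of evaluation units in $R$ is at least $m\eta/8$. Given $m_R$ and the fits, $\hat v$ is a U-statistic with mean $\Cov_R(\hat\tau_1,\hat\tau_2)$ and kernel $\frac12(\hat\tau_1(x)-\hat\tau_1(y))(\hat\tau_2(x)-\hat\tau_2(y))$. Its variance is at most
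\[
\frac{4}{m_R}\,\sup_x\hat\tau_1(x)^2\,\Var_R(\hat\tau_2)=o(\kappa)\,O_P(v+\kappa).
\]
The conditional variance of $\hat c$ is $o(1)$. Choose $\epsilon\le\alpha/16$ with $\sqrt{C_0\epsilon}+C_0\epsilon\le a/2$. Then, with conditional probability at least $1-\alpha/4-o(1)$,
\[
|\hat v-v|\le a(v+\kappa)\qquad\text{and}\qquad|\hat c-c|\le a .
\]
The errors of $\hat\pi$ and $\hat\gamma$ are $O_P(\sqrt{\kappa/m})=o_P(\kappa)$, because $p\to\infty$. The positive part in \eqref{eq:Q} is $2\pi$-Lipschitz in $c$, so its error is at most $2\pi a+o_P(\kappa)$, where $2\pi a\le2.14\,a\kappa$. Altogether, with unconditional probability at least $1-\alpha/2-o(1)$,
\[
|\hat Q-Q|\le aQ+13a\kappa .
\]

\emph{Step 3 (decision).} Work on this event and recall that $a=\eta/100$. Under the null, Proposition~\ref{prp:ident} gives $Q=0$, so $\hat Q\le0.13\,\eta\kappa$ and the test does not reject. Under the alternative it gives
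\[
Q\ge(1+\eta)\vartheta(\kappa)-\vartheta(\pi)\ge(\eta-7a)\vartheta(\kappa)\ge0.93\,\eta\kappa .
\]
Then $\hat Q\ge(0.99\times0.93-0.13)\eta\kappa>\eta\kappa/2$, and the test rejects. Each error probability is thus at most $\alpha/2+o(1)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:wald} and~\ref{cor:est}}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Use Proposition~\ref{prp:lower} with $\xi=1/2$ and $\eta=1/2$. Its distributions belong to $\mathcal P$ for every overlap bound, and the alternative has $\theta=\kappa/2$. Let $t_n=\hat\theta/\widehat{SE}$ and $s_n=\kappa/(2\widehat{SE})$. Uniform normality gives $\E_{\mathbb M_0}\Phi(t_n)\to1/2$ and $\E_{\mathbb M_1}\Phi(t_n-s_n)\to1/2$. Since $\TV(\mathbb M_0,\mathbb M_1)\to0$,
\[
\E_{\mathbb M_0}\big[\Phi(t_n)-\Phi(t_n-s_n)\big]\to0 .
\]
The integrand is nonnegative, so the same limit holds along some sequence of null distributions from the prior. Along that sequence $t_n$ is tight, which forces $s_n\to0$ in probability.

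In these distributions the average effect is zero. Given $L=0$, which has probability at least $1/2$, the squared doubly robust score is $4(Y-1/4)^2$ and has variance $3/4$. Its overall variance is thus at least $3/8$, which verifies the non-degeneracy condition of \citet{yu}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
With $\theta_1=(1-\eta)\kappa$ and the mixtures of Proposition~\ref{prp:lower}, every estimator satisfies
\[
\E_{\mathbb M_0}|\hat\theta|+\E_{\mathbb M_1}|\hat\theta-\theta_1|\ge\theta_1\big(1-\TV(\mathbb M_0,\mathbb M_1)\big).
\]
The lower bound follows because $\eta$ is arbitrary.

For the upper bound, let $H$ be the projection on the column space of the full design matrix, and set
\[
\hat\theta=\frac1n\sum_{i\ne l}H_{il}C_iC_l-\Big(\frac1n\sum_iC_i\Big)^2+\frac p{2n}.
\]
By \eqref{eq:moments}, $\E[C_i\mid X_i]=\tau_i:=\tau(X_i)$, and $H$ fixes the vector $(\tau_i)$. Given the covariates, the double sum has mean $\sum_i\tau_i^2-\sum_iH_{ii}\tau_i^2$, where the second sum lies in $[0,p]$. Its conditional variance is at most $4\sum_i(1-H_{ii})^2\tau_i^2+2\sum_{i\ne l}H_{il}^2\le6n$. The mean absolute errors of $n^{-1}\sum_i\tau_i^2$ and $(n^{-1}\sum_iC_i)^2$, as estimates of $\E\tau^2$ and $(\E\tau)^2$, are at most $n^{-1/2}/2$ and $2n^{-1/2}$. Finally, $\sqrt6+5/2<5$.
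\end{proof}

\section{Appendix: Analysis of the Signed-Averaging Learner}\label{app:learner}
\setcounter{lemma}{0}

This appendix proves Proposition~\ref{prp:learner}. We condition on the anchor sample and the first batch, and assume \eqref{eq:good}. Functions in $L_2(\nu)$ are set to zero outside $R$. For $f\in L_2(\nu)$ and $A\subset R$, write
\[
Tf=\int Zf\,d\nu,\qquad S_A=\int_{A^c}ZZ'\,d\nu .
\]
Then $0\preceq S_A\preceq S\preceq mI$. The plan is to show that, for most clipping levels, \eqref{eq:learner} tracks a linear recursion on the population with a small set $A$ removed.

\begin{lemma}\label{lem:approx}
(i) For every $\epsilon_0>0$ there are a polynomial $q$ with $\int_{1/2}^1q=1$ and a constant $\bar w$ such that, for all large $m$, $|w_i|\le\bar w/m$ and
\[
\sup_{0\le x\le m}x\Big(\sum_iw_i(1-x/m)^i\Big)^2\le\epsilon_0 .
\]
(ii) For all $t_0,\epsilon_1\in(0,1)$ there are a finite set $\mathcal S\subset[1,2]$ and a constant $K_0$ with the following property. For all large $m$ and $t_0m\le i\le m$, there are coefficients with $\sum_{s\in\mathcal S}|c_{is}|\le K_0$ and
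\[
\sup_{0\le x\le m}(1+x)\Big|(1-x/m)^i-\sum_{s\in\mathcal S}\frac{c_{is}}{1+sx}\Big|\le\epsilon_1 .
\]
\end{lemma}

\begin{proof}
For $t_0m\le i\le m$ and $0\le x\le m$, both $(1-x/m)^i$ and $e^{-ix/m}$ lie in $[0,e^{-t_0x}]$, and their difference tends to zero uniformly for bounded $x$. It therefore suffices to prove the continuous versions, with $e^{-tx}$ in place of the power and an integral in place of the Riemann sum.

(i) The functions $\sqrt{1+x}\int_{1/2}^1q(t)e^{-tx}dt$, with $q$ a polynomial, are dense in $C_0[0,\infty)$. To see this, suppose that a finite signed measure $\varsigma$ annihilates them. Then $\int\sqrt{1+x}\,e^{-tx}d\varsigma(x)$ vanishes on $[1/2,1]$, and hence for all $t>0$ by analyticity. Uniqueness of Laplace transforms gives $\varsigma=0$. Now approximate $\sqrt{1+x}\,e^{-t_1x}$ with $t_1$ large, note that $xe^{-2t_1x}\le1/t_1$, and divide $q$ by its integral. That integral is close to one, as evaluation at $x=0$ shows.

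(ii) With $y=x/(1+x)$ we have $(1+x)/(1+sx)=1/(1+(s-1)y)$. Expanding in powers of $s-1$ shows that a measure on $[0,1]$ that annihilates these functions has all moments zero. Their span is therefore dense in $C[0,1]$. As functions of $y$, the family $\{(1+x)e^{-tx}:t_0\le t\le1\}$ is compact in $C[0,1]$. Approximating a finite net of it proves the claim.
\end{proof}

The next lemma shows that, after a small set is removed, the mean path of the linear recursion is driven by functions far below the clipping level.

\begin{lemma}\label{lem:regular}
For every $\delta\in(0,1)$ there are $N$ and $C_1$, depending only on $(B,\delta)$, such that the following holds for all large $n$ and at least $(1-\delta)N$ indices $j\in\{0,\dots,N-1\}$. Let $\lambda=\lambda_j$. There are a set $A\subset R$ and functions $f_0,\dots,f_{m-1}$ vanishing on $A$ such that, with
\[
u_i=(I-S_A/m)^i\Delta,\qquad h_i=\one_{A^c}Z'u_i-f_i,
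\]
we have
\[
\nu(A)\le C_1\lambda^{-2},\qquad |f_i|\le C_1\lambda^8\sqrt p,\qquad \frac1m\sum_{i<m}\|h_i\|_\nu^2\le\delta p,\qquad \frac1m\sum_{i<m}\|Th_i\|\le\sqrt{\delta p}.
\]
\end{lemma}

\begin{proof}
Take $\mathcal S$ and $K_0$ from Lemma~\ref{lem:approx}(ii), with $t_0$ and $\epsilon_1$ chosen at the end. For $s\in\mathcal S$, consider the quadratic functional on $L_2(\nu)$ and the associated Hilbert norm,
\[
\mathcal E_s(f)=\|\Delta-sTf\|^2+s\|f\|_\nu^2,\qquad \|f\|_{(s)}^2=s^2\|Tf\|^2+s\|f\|_\nu^2 .
\]
The gradient of $\mathcal E_s$ in $L_2(\nu)$ is $2s\big(f-Z'(\Delta-sTf)\big)$.

\emph{Step 1 (choosing the scale).} Let $F_{s,j}$ minimize $\mathcal E_s$ over $\{|f|\le\lambda_j\sqrt p\}$. These convex sets decrease in $j$ and contain zero, so every minimum lies in $[0,Bp]$. The first-order condition at $F_{s,j}$ gives
\[
\|F_{s,j+1}-F_{s,j}\|_{(s)}^2\le\mathcal E_s(F_{s,j+1})-\mathcal E_s(F_{s,j}).
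\]
Sum over $j<N$ and $s\in\mathcal S$. For at least $(1-\delta)N$ indices $j$,
\[
\max_{s\in\mathcal S}\|F_{s,j+1}-F_{s,j}\|_{(s)}\le\epsilon_2\sqrt p,\qquad \epsilon_2=\sqrt{|\mathcal S|B/(\delta N)} .
\]
Fix such a $j$. Let $A$ be the set where $|F_{s,j}|=\lambda\sqrt p$ for some $s\in\mathcal S$. Since $\|F_{s,j}\|_\nu^2\le Bp$, we have $\nu(A)\le|\mathcal S|B\lambda^{-2}$.

\emph{Step 2 (resolvents).} Let $\mathcal H$ be the subspace of functions vanishing on $A$. By the formula for the gradient, the minimizer of $\mathcal E_s$ over $\mathcal H$ is
\[
F_s^A=\one_{A^c}Z'(I+sS_A)^{-1}\Delta .
\]
The gradient at $F_{s,j}$ also vanishes on $A^c$, because the constraint is slack there. Subtracting the two gradients shows that $F_{s,j}-F_s^A$ is orthogonal to $\mathcal H$ in the inner product of $\|\cdot\|_{(s)}$. So $F_s^A$ is the projection of $F_{s,j}$ on $\mathcal H$, and
\[
\|F_s^A-\one_{A^c}F_{s,j+1}\|_{(s)}\le\|F_{s,j}-F_{s,j+1}\|_{(s)}+\|\one_AF_{s,j+1}\|_{(s)}\le(\epsilon_2+o(1))\sqrt p .
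\]
The last step uses $\|\one_AF_{s,j+1}\|_{(s)}^2\le\lambda^{16}p\,(4\nu(A)^2+2\nu(A))$ and $\lambda\le\lambda_0\to0$.

\emph{Step 3 (the path).} For $i\ge t_0m$, set $f_i=\one_{A^c}\sum_sc_{is}F_{s,j+1}$, so that $|f_i|\le K_0\lambda^8\sqrt p$. Lemma~\ref{lem:approx}(ii) gives
\[
\Big\|(I+S_A)\Big(u_i-\sum_sc_{is}(I+sS_A)^{-1}\Delta\Big)\Big\|\le\epsilon_1\sqrt{Bp}.
\]
For any vector $z$, both $\|\one_{A^c}Z'z\|_\nu$ and $\|T(\one_{A^c}Z'z)\|=\|S_Az\|$ are at most $\|(I+S_A)z\|$. Together with Step 2, this bounds both $\|h_i\|_\nu$ and $\|Th_i\|$ by $(\epsilon_1\sqrt B+K_0\epsilon_2+o(1))\sqrt p$.

For $i<t_0m$, set $f_i=0$. Then $\|h_i\|_\nu^2=u_i'S_Au_i\le\Delta'S\Delta\le Bp$. Since $x(1-x/m)^{2i}\le m/(i+1)$ on $[0,m]$, we also have $\|Th_i\|^2\le Bpm/(i+1)$. For large $m$, these indices contribute at most $2t_0Bp$ and $3\sqrt{t_0Bp}$ to the two averages.

Choose $t_0$ and $\epsilon_1$ small in terms of $(B,\delta)$. This fixes $\mathcal S$ and $K_0$. Then choose $N$ large enough to make $K_0\epsilon_2$ small.
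\end{proof}

Fix an index $j$ as in Lemma~\ref{lem:regular}. The set $A$ and the functions $f_i$ do not depend on the batch used in \eqref{eq:learner}. Let $K=1+\max_i\sup|f_i|$. Because $\lambda^8\sqrt p\ge1$, we have $K=O(\lambda^8\sqrt p)$. For the units of the batch, write $\tilde Z_i=D_i\one_{A^c}(X_i)Z_i$ and $\varepsilon_i=D_i(Y_i-\mu(X_i))$. Define the linear noise process
\begin{equation}\label{eq:noise}
\zeta_0=0,\qquad \zeta_{i+1}=(I-\tilde Z_i\tilde Z_i')\zeta_i+\chi_i,\qquad \chi_i=\tilde Z_i\big(\varepsilon_i-f_i(X_i)\big)+Tf_i/m .
\end{equation}
Each $\chi_i$ has mean zero and depends only on unit $i$.

\begin{lemma}\label{lem:noise}
Suppose that $|w_i|\le\bar w/m$, and let $U=\one_{A^c}Z'\bar\zeta$ with $\bar\zeta=\sum_iw_i\zeta_i$. Then
\[
\frac1m\sum_{i<m}\E\int_{A^c}(Z'\zeta_i)^4d\nu=O(K^2p),\qquad \E\|U\|_\nu^2=O(p),\qquad \sup_{\|\phi\|_\nu\le1}\E\langle\phi,U\rangle_\nu^2=O(\lambda p).
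\]
\end{lemma}

\begin{proof}
\emph{Step 1 (total size).} Since $\|f_i\|_\nu\le\sqrt{Bp}+\|h_i\|_\nu$, we have $\sum_i\E\|\chi_i\|^2\le\tr S+m^{-1}\sum_i\|f_i\|_\nu^2=O(p)$. Expand $\|\zeta_{i+1}\|^2$, using $\E[\zeta_i'\chi_i]=0$ and $\|\chi_i-\tilde Z_i\tilde Z_i'\zeta_i\|^2\le3\|\chi_i\|^2+\frac32(\tilde Z_i'\zeta_i)^2$. This gives
\[
\E\|\zeta_{i+1}\|^2\le\E\|\zeta_i\|^2-\tfrac12\E(\tilde Z_i'\zeta_i)^2+3\E\|\chi_i\|^2,
\]
and therefore
\begin{equation}\label{eq:energy}
\sum_{i<m}\E(\tilde Z_i'\zeta_i)^2=\frac1m\sum_{i<m}\E\int_{A^c}(Z'\zeta_i)^2d\nu=O(p).
\end{equation}

\emph{Step 2 (fixed directions).} Fix $k\le m$ and $\|z\|\le1$. Put $z_{k-1}=z$ and $z_{i-1}=(I-\tilde Z_i\tilde Z_i')z_i$. Then $z'\zeta_k=\sum_{i<k}x_i$ with $x_i=z_i'\chi_i$. The vector $z_i$ depends only on units after $i$, so the $x_i$ are martingale differences in decreasing order of $i$.

Since $\|z_{i-1}\|^2\le\|z_i\|^2-(\tilde Z_i'z_i)^2$, every path satisfies $\sum_i(\tilde Z_i'z_i)^2\le1$ and $|x_i|\le2K$. The conditional variance of $x_i$ is at most $K^2$ times the conditional mean of $(\tilde Z_i'z_i)^2$. Hence the conditional mean of $\sum_{l<i}x_l^2$ given units $i,i+1,\dots$ is at most $K^2$. Expanding the square gives $\E(\sum_ix_i^2)^2\le6K^2\,\E\sum_ix_i^2$. Martingale differences satisfy $\E(\sum_ix_i)^4\le C_2\E(\sum_ix_i^2)^2$ with an absolute constant $C_2$ \citep{burk}. Thus
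\begin{equation}\label{eq:direction}
\E(z'\zeta_k)^2\le K^2,\qquad \E(z'\zeta_k)^4\le6C_2K^2\,\E(z'\zeta_k)^2 .
\end{equation}
Take $z=Z(x)$, integrate, and use \eqref{eq:energy} to obtain the first claim.

\emph{Step 3 (averaging).} Write $\zeta_{i+1}=(I-S_A/m)\zeta_i+\omega_i$, where $\omega_i=\chi_i-(\tilde Z_i\tilde Z_i'-S_A/m)\zeta_i$. The $\omega_i$ are forward martingale differences, and $\sum_i\E\|\omega_i\|^2=O(p)$ by Step 1. We have
\[
\bar\zeta=\sum_l\psi_l(S_A)\,\omega_l,\qquad \psi_l(x)=\sum_{i>l}w_i(1-x/m)^{i-l-1},
\]
and $|\psi_l(x)|\le\bar w\min(1,1/x)$ on $[0,m]$. So $\E\|(I+S_A)\bar\zeta\|^2=O(p)$. This gives the second claim, because $\|U\|_\nu^2=\bar\zeta'S_A\bar\zeta$.

If $\|\phi\|_\nu\le1$, the Cauchy--Schwarz inequality shows that $T(\one_{A^c}\phi)=S_A^{1/2}z$ for some $\|z\|\le1$. Then $\langle\phi,U\rangle_\nu=z'S_A^{1/2}\bar\zeta$. Split $z$ according to whether the eigenvalues of $S_A$ are below or above $1/\lambda$. By \eqref{eq:direction}, the first part contributes a term with second moment at most $\bar w^2K^2/\lambda$. The second contributes a term with second moment at most $\lambda\E\|S_A\bar\zeta\|^2$. Both are $O(\lambda p)$.
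\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:learner}]
Take $q$ and $\bar w$ from Lemma~\ref{lem:approx}(i) with $\epsilon_0=\epsilon/(4B)$. Next choose $\delta\in(0,1)$ with
\[
\delta+16\delta^{1/3}\le\epsilon,\qquad \bar w(\delta^{1/6}+\delta^{1/2})\le\sqrt\epsilon/4,
\]
and take $N$ from Lemma~\ref{lem:regular}. The bound $|\hat\mu|\le\bar wM=o(\sqrt p)$ is immediate. With probability at most $\delta$, the index $j$ fails the conclusion of Lemma~\ref{lem:regular}, and we then set $U=0$. Otherwise we take $U$ from Lemma~\ref{lem:noise}. It remains to bound $V=\hat\mu-\mu-U$ for a fixed good index, with $M=\lambda^3\sqrt p$.

\emph{Step 1 (the reference path is not clipped).} On $R\setminus A$, define
\[
\mu_i^*=\mu+f_i+Z'\zeta_i,\qquad g_i=[Z'b_i]_M-[\mu_i^*]_M ,
\]
and set both functions to zero elsewhere. For large $n$ we have $|\mu+f_i|\le K\le M/2$. Therefore $|\mu_i^*|>M$ implies $|Z'\zeta_i|>M/2$, and in that case $|\mu_i^*-[\mu_i^*]_M|\le|Z'\zeta_i|$. Let $\Omega$ be the event that $D_i|\mu_i^*(X_i)|\le M$ for all $i<m$. Since $\zeta_i$ is independent of unit $i$, Lemma~\ref{lem:noise} gives
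\begin{equation}\label{eq:noclip}
P(\Omega^c)=O\Big(\frac{K^2p}{M^4}\Big)=O(\lambda^4),\qquad \frac1m\sum_i\E\big\|\mu_i^*-[\mu_i^*]_M\big\|_\nu^2=O\Big(\frac{K^2p}{M^2}\Big)=o(p).
\end{equation}

\emph{Step 2 (coupling).} Let $y_i=b_i-b-u_i-\zeta_i$, so that $y_0=0$. By \eqref{eq:noise} and $Th_i=S_Au_i-Tf_i$, the increment of $u_i+\zeta_i$ is $\tilde Z_i(Y_i-\mu_i^*(X_i))-Th_i/m$. Subtracting it from \eqref{eq:learner} gives, on $\Omega$,
\[
y_{i+1}=y_i-\tilde Z_ig_i(X_i)+k_i,\qquad k_i=\one_A(X_i)D_iZ_i\big(Y_i-[Z_i'b_i]_M\big)+Th_i/m .
\]
On $R\setminus A$ we have $Z'b_i-\mu_i^*=h_i+Z'y_i$. Clipping is nondecreasing and $1$-Lipschitz, so $g_i^2\le g_i(h_i+Z'y_i)$. With $g_i$ and $h_i$ evaluated at $X_i$, and using $\|Z_i\|\le1$,
\begin{equation}\label{eq:contract}
\|y_i-\tilde Z_ig_i\|^2\le\|y_i\|^2-D_ig_i^2+2D_ig_ih_i\le\|y_i\|^2-\tfrac12D_ig_i^2+2D_ih_i^2 .
\end{equation}

Put $\Lambda_1=2\sum_iD_ih_i(X_i)^2$ and $\Lambda_2=\sum_i\|k_i\|$. On $\Omega$, induction on the partial sums of $\Lambda_1$ and $\Lambda_2$ shows that all the vectors $y_i$ and $y_i-\tilde Z_ig_i$ have norm at most $\sqrt{\Lambda_1}+\Lambda_2$. Adding $k_i$ therefore raises the squared norm by at most $2(\sqrt{\Lambda_1}+\Lambda_2)\|k_i\|$. Summing \eqref{eq:contract} yields, on $\Omega$,
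\[
\sum_iD_ig_i(X_i)^2\le4\Lambda_1+6\Lambda_2^2 .
\]
By Lemma~\ref{lem:regular}, $\E\Lambda_1\le2\delta p$. The units in $A$ contribute at most $(M+1)\nu(A)=O(\lambda\sqrt p)$ to the mean of $\Lambda_2$, so $6\Lambda_2^2\le7\delta p$ with probability tending to one. Markov's inequality now gives
\begin{equation}\label{eq:empirical}
P\Big(\sum_iD_ig_i(X_i)^2>\delta^{2/3}p\Big)\le15\delta^{1/3}+o(1).
\end{equation}

\emph{Step 3 (from the batch to the population).} The function $g_i$ depends only on units before $i$. The compensator of the sum in \eqref{eq:empirical} is thus $\Gamma=m^{-1}\sum_i\|g_i\|_\nu^2$. Stop both sums when the former first exceeds $\delta^{2/3}p$. Its increments are at most $4M^2=o(p)$, so the stopped compensator has mean at most $(\delta^{2/3}+o(1))p$. Combining Markov's inequality with \eqref{eq:empirical},
\[
P(\Gamma>\delta^{1/3}p)\le16\delta^{1/3}+o(1).
\]

\emph{Step 4 (conclusion).} Since $\sum_iw_i=1$, we have on $R$
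\[
V=\one_A(\hat\mu-\mu)+\one_{A^c}Z'\sum_iw_iu_i+\sum_iw_i\big(g_i-h_i+[\mu_i^*]_M-\mu_i^*\big).
\]
The first term has norm at most $(\bar wM+1)\sqrt{\nu(A)}=o(\sqrt p)$. By Lemma~\ref{lem:approx}(i), applied to the eigenvalues of $S_A$, the second has norm at most $\sqrt{\epsilon_0}\,\|\Delta\|\le\sqrt{\epsilon p}/2$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:regular} and \eqref{eq:noclip}, the third has norm at most $\bar w(\sqrt\Gamma+\sqrt{\delta p})+o_P(\sqrt p)$.

When $\Gamma\le\delta^{1/3}p$, the choice of $\delta$ therefore gives $\|V\|_\nu\le\frac34\sqrt{\epsilon p}+o_P(\sqrt p)$. Including the chance of a bad index,
\[
P(\|V\|_\nu^2>\epsilon p)\le\delta+16\delta^{1/3}+o(1)\le\epsilon+o(1).\qedhere
\]
\end{proof}

\end{document}
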